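# A Short Proof of Global Convergence for Trust Region Algorithms with Relative Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter [4] showed that a trust region algorithm remains globally convergent when its gradients have relative error at most $\zeta<1-\eta_2$, where $\eta_2$ is the threshold above which the trust radius is not reduced. We give a short proof for the same algorithm, the same steps (optimal locally constrained or dogleg), and the same range of $\zeta$. As in [4], the objective is bounded below and has a Lipschitz gradient on an open convex set containing the initial level set, and the model Hessians, the scaling matrices and the inverse scaling matrices are bounded. We make explicit a domain condition that is tacit in [4] and holds for every continuous objective. The main observation is that $f(x_k)-\theta\|\nabla f(x_k)\|^2$ is nonincreasing for some $\theta>0$. This replaces the usual passage from $\liminf$ to $\lim$, and gives $\nabla f(x_k)\to0$ without Carter's extra condition on successive scaling matrices. No analysis of step directions is needed.

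**Key words.** Trust region methods, inexact gradients, relative error, global convergence, Lyapunov function.

## 1. Introduction

**1.1. Carter's theorem and earlier proofs.** A trust region method for minimizing $f:\mathbb R^n\to\mathbb R$ computes trial steps from $x_k$ by approximately solving

$$\underset{s}{\text{minimize}}\ \ g_k^Ts+\tfrac12s^TB_ks:\quad \|D_ks\|\le\Delta. \tag{1.1}$$

Here $g_k$ approximates $\nabla f(x_k)$, the matrix $B_k$ is symmetric, and $D_k$ is nonsingular.

Moré [8] proved $\liminf\|g_k\|=0$ for *consistent* approximations, meaning that $g_k-\nabla f(x_k)\to0$ if $\{x_k\}$ converges. Carter [4] replaced consistency by the relative error bound

$$\|D_k^{-T}(g_k-\nabla f(x_k))\|\le\zeta\,\|D_k^{-T}g_k\|. \tag{1.2}$$

His main result has two parts. Theorem 4.1 of [4] gives $\liminf\|\nabla f(x_k)\|=0$ for $\zeta<1-\eta_2$. Theorems 4.2 and 4.3 of [4] improve this to $\nabla f(x_k)\to0$, provided that either the Euclidean bound

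$$\|g_k-\nabla f(x_k)\|\le\zeta\|g_k\| \tag{1.3}$$

holds for some $\zeta<1$, or the scaling matrices satisfy

$$\|D_{k+1}^{-T}\nabla f(x_{k+1})-D_k^{-T}\nabla f(x_k)\|\le\bar L\,\|x_{k+1}-x_k\|. \tag{1.4}$$

Two arguments account for most of that proof, and we remove both.

The first shows that scaled steps turn toward the steepest descent direction of the model as the radius shrinks. For optimal steps this relies on the multiplier characterization of the solutions of (1.1). We instead compare model values along the steepest descent ray. This is the classical Cauchy estimate of Powell [10], used before it is weakened to its familiar form with a factor $\frac12$. Estimates of the same shape serve as axioms in Manns [7].

The second passes from $\liminf$ to $\lim$. One follows the iterates from a large gradient to the first small one, bounds the length of that stretch from below, and sums the decrease in $f$ along it. This technique is due to Thomas [13]; see also Shultz, Schnabel and Byrd [12]. It is the proof in the textbooks [5, Theorem 6.4.6] and [9, Theorem 4.6], and is still the one invoked by Rieussec and Bastin [11, Theorem 2.4]. We replace it by an inequality between two consecutive iterates. Proving that the squared gradient norm converges by bounding its increments on one side is an idea known from stochastic gradient methods; see Bottou [2] and [3, Corollary 4.12]. We know of no earlier use of it for trust regions.

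Other short analyses restrict the radius. Curtis, Lubberts and Robinson [6] obtain the limit directly, for exact gradients, by tying the radius to the gradient norm, and [11] assumes a lower bound on it. The algorithm below guarantees neither property, since it may cut the radius by an arbitrary factor. For further treatments of inexact gradients, see [5, Section 8.4] and [1, Section 3.11].

**1.2. Structure of the algorithm.** Define the predicted and actual reductions

$$pred_k(s)=-g_k^Ts-\tfrac12s^TB_ks,\qquad ared_k(s)=f(x_k)-f(x_k+s).$$

The following is Algorithm (3) of [4]. We write $\delta_k$ for the first radius tried at iteration $k$ and $\Delta_k$ for the accepted one.

**Algorithm (1).** Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, a point $x_0$, and $\delta_0>0$. For $k=0,1,\dots$:

(a) Choose $g_k$, $B_k$ and $D_k$. Stop if $g_k=0$. Otherwise set $\Delta=\delta_k$.

(b) Compute a trial step $s$ for (1.1) and the ratio $\rho=ared_k(s)/pred_k(s)$. If $\rho<\eta_1$, replace $\Delta$ by a number in $(0,\gamma_1\Delta]$ and repeat (b).

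(c) Set $s_k=s$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+s_k$.

(d) Choose $\delta_{k+1}\in(0,\Delta_k]$ if $\rho<\eta_2$, and $\delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ otherwise.

We call (b) the *inner loop*.

**1.3. Synopsis.** Section 2 derives the one property of trial steps that we need. Section 3 shows that small radii give successful steps. Section 4 proves the monotonicity property and the main result, Theorem 4.2. Section 5 compares the proofs and discusses the hypotheses. The proofs use only elementary calculus.

**1.4. Nomenclature and standard assumptions.** Vector norms are Euclidean, and matrix norms are the induced ones. Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. The *standard assumptions* are that $f$ is bounded below and that, on an open convex set $\Omega\supset\mathcal L$, it is differentiable and $\nabla f$ is Lipschitz with constant $L$.

Put $\tilde g_k=D_k^{-T}g_k$. Uniform boundedness of $\{B_k\}$, $\{D_k^TD_k\}$ and $\{(D_k^TD_k)^{-1}\}$ is equivalent to the existence of $\sigma\ge1$ and $\beta>0$ such that, for all $k$,

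$$\|D_k\|\le\sigma,\qquad\|D_k^{-1}\|\le\sigma, \tag{1.5}$$

$$\|D_k^{-T}B_kD_k^{-1}\|\le\beta. \tag{1.6}$$

The *domain condition* is that either $\mathcal L$ is closed, or all trial points $x_k+s$ lie in $\Omega$ for large $k$. The first alternative holds whenever $f$ is continuous on $\mathbb R^n$. The second is taken for granted in the proof of [4, Theorem 4.1].

That theorem needs some such condition. Let $f(x)=x$ on $\Omega=(0,\infty)$, let $f(x)=2$ for $x\le0$, and take $x_0=1$. The standard assumptions hold, but every iterate lies in $(0,1]$, where $f'=1$.

## 2. Computation of trial steps

**2.1. The two classes of steps.** Let $g_k\ne0$, and let $u=-D_k^{-1}\tilde g_k/\|\tilde g_k\|$, so that $\|D_ku\|=1$. Fix constants $0<c_1\le1\le c_2$. The steps admitted in [4] are of two kinds.

An *optimal locally constrained* (OLC) step maximizes $pred_k$ over $\|D_ks\|\le r$ for some $r\in[c_1\Delta,c_2\Delta]$.

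A *generalized dogleg* step maximizes $pred_k$ over the part of a piecewise linear path that lies in $\|D_ks\|\le\Delta$. The first leg of the path runs from $0$ to the maximizer of $pred_k$ on the ray $\{tu:t\ge0\}$, and is the whole ray if there is no maximizer. For these steps we put $r=\Delta$.

**2.2. The predicted decrease.** Both kinds of step do at least as well as every point of the ray within radius $r$.

LEMMA 2.1. *Let $g_k\neq0$, let (1.6) hold at iteration $k$, and let $s$ be an OLC or generalized dogleg step. Then $\|D_ks\|\le r$ and*

$$pred_k(s)\ge t\|\tilde g_k\|-\tfrac12\beta t^2\qquad\text{for all }t\in[0,r]. \tag{2.1}$$

*In particular,*

$$pred_k(s)\ge\tfrac12\|\tilde g_k\|\min\{c_1\Delta,\|\tilde g_k\|/\beta\}>0. \tag{2.2}$$

*Proof.* The right side of (2.1) is at most $pred_k(tu)$. For an OLC step, $tu$ is a competitor in the maximization. For a dogleg step, either $tu$ is a competitor, or it lies beyond the maximizer on the ray, which is then a competitor. Hence $pred_k(s)\ge pred_k(tu)$. For (2.2), take $t=\min\{c_1\Delta,\|\tilde g_k\|/\beta\}$. □

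## 3. Termination of the inner loop

**3.1. Success for small radii.** The coefficient of $t\|\tilde g_k\|$ in (2.1) is exactly one. This is what preserves the full range of $\zeta$.

LEMMA 3.1. *Let $f$ satisfy the standard assumptions, and let (1.2), (1.5) and (1.6) hold at an iteration $k$ with $g_k\ne0$. Let $s$ be an OLC or generalized dogleg step with $x_k,\,x_k+s\in\Omega$. If $\eta\in(0,1)$ and*

$$c_2\left(\beta+\tfrac12L\sigma^2\right)\Delta\le(1-\eta-\zeta)\|\tilde g_k\|, \tag{3.1}$$

*then $\rho\ge\eta$.*

*Proof.* By the Lipschitz condition, (1.2), and $\|D_ks\|\le r$,

$$\begin{aligned}
ared_k(s)&\ge-\nabla f(x_k)^Ts-\tfrac12L\|s\|^2\\
&=pred_k(s)+(g_k-\nabla f(x_k))^Ts+\tfrac12s^TB_ks-\tfrac12L\|s\|^2\\
&\ge pred_k(s)-\zeta\|\tilde g_k\|r-\tfrac12(\beta+L\sigma^2)r^2.
\end{aligned}$$

Subtract $\eta\,pred_k(s)$ and use (2.1) with $t=r$ to get

$$ared_k(s)-\eta\,pred_k(s)\ge r\left[(1-\eta-\zeta)\|\tilde g_k\|-\left(\beta+\tfrac12L\sigma^2\right)r\right].$$

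The bracket is nonnegative by (3.1), since $r\le c_2\Delta$. □

**3.2. Existence of the iterates.** The next statement needs no uniform bounds on the matrices.

COROLLARY 3.2. *Let $f$ satisfy the standard assumptions. Suppose that Algorithm (1) uses OLC or generalized dogleg steps, and that (1.2) holds at every iteration with $\zeta<1-\eta_1$. Then the algorithm either stops with $g_k=\nabla f(x_k)=0$, or generates an infinite sequence along which $f$ strictly decreases.*

*Proof.* Accepted steps decrease $f$ by (2.2), so each iterate lies in $\mathcal L\subset\Omega$. If $g_k=0$, then $\nabla f(x_k)=0$ by (1.2). If $g_k\neq 0$, an endless inner loop would drive $\Delta$ and $s$ to zero. Lemma 3.1, with $\eta=\eta_1$ and with $\sigma,\beta$ chosen for this $k$, rules that out. □

## 4. Global convergence

**4.1. A monotone quantity.** Under (1.6), Lemma 2.1 and the acceptance test show that accepted steps satisfy

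$$\|D_ks_k\|\le c_2\Delta_k,\qquad f(x_k)-f(x_{k+1})\ge c\,\|\tilde g_k\|\min\{\Delta_k,\|\tilde g_k\|\}, \tag{4.1}$$

with $c=\frac12\eta_1\min\{c_1,1/\beta\}$. The next theorem uses nothing else about the steps or the radii.

THEOREM 4.1. *Let $f$ satisfy the standard assumptions and let (1.5) hold. Let $x_{k+1}=x_k+s_k$, $k\ge0$, be any infinite sequence satisfying (4.1) for some $c>0$. Suppose that, for some $\zeta\in[0,1)$, each $g_k$ satisfies (1.2) or (1.3). Then there is a $\theta>0$ such that*

$$f(x_k)-\theta\|\nabla f(x_k)\|^2\quad\text{is nonincreasing.} \tag{4.2}$$

*Consequently, either $\nabla f(x_k)\to0$ and $g_k\to0$, or $\liminf\|\tilde g_k\|>0$.*

*Proof.* By (4.1), all iterates lie in $\mathcal L$ and $f(x_k)$ converges. Put $a_k=\|\nabla f(x_k)\|$. Either error bound, together with (1.5) and the triangle inequality, gives

$$a_k\le2\sigma\|\tilde g_k\|,\qquad(1-\zeta)\|g_k\|\le\sigma^2a_k. \tag{4.3}$$

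Let $K=\sigma\max\{2,Lc_2\}$. The drop $a_k-a_{k+1}$ is at most $L\|s_k\|\le K\Delta_k$, and it is also at most $a_k\le K\|\tilde g_k\|$. Therefore

$$a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1})\le2K^2\|\tilde g_k\|\min\{\Delta_k,\|\tilde g_k\|\}\le\frac{2K^2}{c}\bigl(f(x_k)-f(x_{k+1})\bigr). \tag{4.4}$$

This is (4.2) with $\theta=c/(2K^2)$. Since $f(x_k)$ converges, $a_k$ has a limit in $[0,\infty]$. By (4.3), a zero limit gives the first alternative and a nonzero limit gives the second. □

Theorem 4.1 contains Theorems 4.2 and 4.3 of [4]. Their hypotheses on the steps imply (4.1), and their premise $\liminf\|g_k\|=0$ excludes the second alternative. Condition (1.4) is not needed, because $a_k$ is measured in a fixed norm.

**4.2. First order stationary point convergence.** It remains to exclude the second alternative for Algorithm (1). As in Powell [10] and Carter [4], it would force the radii to tend to zero while preventing their reduction.

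THEOREM 4.2. *Let $f$ satisfy the standard assumptions, and let the domain condition hold (as it does if $f$ is continuous on $\mathbb R^n$). Suppose that Algorithm (1) uses OLC or generalized dogleg steps, that $\{B_k\}$, $\{D_k^TD_k\}$ and $\{(D_k^TD_k)^{-1}\}$ are uniformly bounded, and that (1.2) holds at every iteration with a constant $\zeta\in[0,1-\eta_2)$. Then either $g_k=\nabla f(x_k)=0$ for some $k$, or the iterates form an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=\lim_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{4.5}$$

*Proof.* Suppose not. By Corollary 3.2 and Theorem 4.1, the sequence is infinite and $\|\tilde g_k\|\ge\epsilon>0$ for large $k$. Summing (4.1) gives $\sum\min\{\Delta_k,\epsilon\}<\infty$. Hence $\sum\Delta_k<\infty$, and $\delta_k\le\gamma_2\Delta_{k-1}\to0$.

The trial points lie in $\Omega$ for large $k$. Either this is assumed, or $\mathcal L$ is closed. In the latter case $\sum\|s_k\|<\infty$ makes $x_k$ converge to a point of $\mathcal L\subset\Omega$, and the trial points converge to the same point.

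Lemma 3.1 with $\eta=\eta_2$ now shows that, for all large $k$, the first trial step has $\rho\ge\eta_2$. Thus $\Delta_{k+1}=\delta_{k+1}\ge\Delta_k>0$ for all large $k$, which contradicts $\sum\Delta_k<\infty$. □

## 5. Conclusion

**5.1. Summary of results.** Theorem 4.2 obtains the full limit (4.5) from the hypotheses that [4, Theorem 4.1] uses for the $\liminf$. Neither (1.3) nor (1.4) is required. The simplifications are these.

* Lemma 2.1 replaces the multiplier characterization and the analysis of step directions in [4, Theorems 2.1 and 2.2, Proposition 2.3, Section 6.1]. It also proves the predicted decrease bound that is quoted there.
* Lemma 3.1 replaces the two limit computations for $\rho$ in [4, Theorems 3.2 and 4.1].
* Inequality (4.4) replaces the two arguments over stretches of iterates in [4, Section 4.3.1 and Section 6.2]. It needs no subsequences, stopping indices or case distinctions. With $\zeta=0$ and $D_k=I$, it also replaces the corresponding argument for exact gradients in [5] and [9].

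**5.2. Final remarks.** The following observations are not used above.

*Other steps.* Nothing is lost by working from (2.1) instead of from angles. Let $s$ be any step with $pred_k(s)>0$ and $r:=\|D_ks\|\le c_2\Delta$, and let $\Theta$ be the angle between $D_ks$ and $-\tilde g_k$. Then

$$pred_k(s)\ge r\|\tilde g_k\|\cos\Theta-\tfrac12\beta r^2.$$

The proof of Lemma 3.1 therefore applies with $(1-\eta)\cos\Theta-\zeta$ in place of $1-\eta-\zeta$. Suppose that such steps also satisfy a bound of the form (2.2), with any positive constants, and that $\Theta\to0$ whenever $\Delta\to0$ with $\|\tilde g_k\|$ bounded away from zero. These are the properties used in [4]. The proofs of Corollary 3.2 and Theorem 4.2 then go through unchanged.

*Consistent gradients.* If the approximations are also consistent, Theorem 4.2 holds for every $\zeta<1-\eta_1$. In its proof, $x_k$ converges and $\|\tilde g_k\|\ge\epsilon$, so the relative error tends to zero. Lemma 3.1 then still applies with $\eta=\eta_2$ for large $k$.

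*The range of $\zeta$.* Without consistency, Theorem 4.2 fails at $\zeta=1-\eta_2$. Take $f(x)=x^2/2$, $x_0=1$, $g_k=x_k/\eta_2$, $B_k=0$ and $D_k=1$. Let $\delta_0=\min\{\frac14,\,1-\eta_1/\eta_2\}$ and $\delta_k=2^{-k}\delta_0$. The exact steps $s_k=-\delta_k$ keep $x_k\ge\frac12$ and give

$$\rho=\eta_2\left(1-\frac{\delta_k}{2x_k}\right)\in[\eta_1,\eta_2).$$

Every step is accepted and every halving of the radius is allowed, yet $f'(x_k)\ge\frac12$ for all $k$.
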